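# Can Evolutionary Clustering Beat Local Search Using Fitness Values Alone?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evolutionary algorithms are valued for clustering because they need only the objective values of the solutions they try. For discrete $k$-median clustering, the best polynomial-time guarantee known with this information is the $3+\epsilon$ of local search, which Qian proved for the GSEMO. The known algorithms with better ratios all read individual distances. This paper shows that distances are not needed to improve on 3. We give a model-based evolutionary algorithm that sees nothing but values of the $k$-median objective and achieves a $(2+\epsilon)$-approximation ratio in polynomial time, with exactly $k$ centers. Its main step samples one center from an optimized frequency vector, fixes it, and optimizes the vector again. We also prove that the ratio 3 is tight for the GSEMO, even with exponentially many iterations in $k$. This lower bound persists under heavy-tailed mutation and crossover, and when the whole trade-off between cost and size is maintained.

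## I. Introduction

Evolutionary algorithms (EAs) are widely used for clustering [1]. Much of their appeal comes from being black-box algorithms [2]: the user supplies a routine that evaluates the objective, and the search needs no other access to the data.

Qian [3] gave the first approximation guarantees for evolutionary clustering. For discrete $k$-median, he showed that the GSEMO, a simple multi-objective EA, reaches the ratio $3+\epsilon$ in expected polynomial time by simulating the local search of Arya et al. [4]. He left two questions open. Are the guarantees tight? And can more advanced EAs do better, given that a problem-specific algorithm achieves $2.675+\epsilon$ [5]? Heavy-tailed mutation, crossover and other parent selection rules were among the suggested components.

Problem-specific algorithms have advanced considerably. Local search on a modified objective achieves $2.836+\epsilon$ [6]. The ratio $2+\epsilon$ was obtained by a greedy method [7] and later by iterative randomized rounding [8]. Recent preprints give ratios below 2 [9], [10], and one gives $1+2/e+\epsilon$ [11], matching the hardness bound [12]. All of these algorithms use individual distances, for example to truncate the cost of a data point or to find the neighbors of a center. The objective function does not determine those distances. To the best of our knowledge, no polynomial-time black-box algorithm was known to beat 3.

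We answer both questions for discrete $k$-median. Let $n$ be the number of data points and $m$ the number of candidate centers.

- **Fitness values suffice for the ratio $2+\epsilon$ (Theorem 2).** We introduce the sample-and-fix estimation-of-distribution algorithm (SF-EDA). It is given only $m$, $k$, $\epsilon$ and an oracle for the objective. It makes $O(nm^2)$ oracle calls and finds a $(2+\epsilon)$-approximation in expected polynomial time for every fixed $\epsilon$.
- **The ratio 3 is tight for the GSEMO and its usual variants (Theorem 1).** There are instances of size polynomial in $k$ on which these algorithms need $m^{\Omega(k)}$ iterations, with high probability, to beat $3-\epsilon$.

The SF-EDA learns a representation of the objective as a weighted set system. It then repeatedly solves a linear program (LP) for a frequency vector and fixes one center sampled from that vector. The GSEMO supplies the last few centers. The key observation (Lemma 4) is that *re-solving the LP after every sample can replace all geometric steps of a rounding algorithm*. The triangle inequality is used only in the analysis.

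Several ingredients come from earlier work. The learning step is the reconstruction of coverage functions by Chakrabarty and Huang [13]. Alternating between solving an LP and fixing a variable is known as diving in integer programming. The coupling of data points to a sampled center is that of Young [14], and averaging over pairs in an optimal cluster is familiar from Jain et al. [15]. The closest algorithm is that of Byrka et al. [8]. It also samples centers from a fractional solution, is analyzed by a potential, and forces a few influential centers open. It updates the fractional solution through a nearest-neighbor graph of the centers, which is unavailable here. The separate treatment of well-separated instances follows an idea of [6], [16], [17].

Our improvement concerns black-box algorithms, and we do not improve the best ratio for algorithms that read distances. The SF-EDA is also a theoretical algorithm: it uses an LP solver, and the exponent of its running time grows with $1/\epsilon$.

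Section II introduces the problem and the GSEMO. Section III proves the lower bound. Section IV presents the SF-EDA, Section V analyzes it, and Section VI concludes.

## II. Preliminaries

### A. Black-Box $k$-Median Clustering

**Definition 1 (Discrete $k$-Median Clustering).** An instance consists of a set $\mathcal D$ of $n$ data points, a set $F$ of $m$ candidate centers, a metric $d$ on $\mathcal D\cup F$, and an integer $1\le k<m$. The task is to choose $X\subseteq F$ with $|X|=k$ minimizing
$$f(X)=\sum_{v\in\mathcal D}d(v,X),\qquad d(v,X)=\min_{u\in X}d(v,u).$$

We write $\mathrm{OPT}$ for the minimum. Distances are integers, and $\Delta$ is the largest one. In the analysis we set $d(v,\emptyset)=\Delta$, so that
$$d(v,X)-d(v',X)\le d(v,v')\qquad\text{for all }X\subseteq F. \tag{1}$$
We use $t^+=\max\{t,0\}$, $X+u=X\cup\{u\}$ and $y(A)=\sum_{u\in A}y_u$.

**Definition 2 (Black-Box Algorithm).** A black-box algorithm knows $k$ and knows $F$ as a set of $m$ labels. It obtains further information only by querying $f(X)$ for nonempty sets $X\subseteq F$ of any size. Its running time counts both queries and computation.

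The oracle does not determine the instance. For example, let $m=2$. One data point at distances $(2,4)$ from the two centers gives the same $f$ as two data points at distances $(1,2)$. The centers can be 6 apart in the first instance and 1 apart in the second.

### B. GSEMO

We identify subsets of $F$ with Boolean vectors. The GSEMO [18], in the version of [3], maximizes $f_1(X)=-f(X)$ and a second objective $f_2$, where $f_1(\emptyset)=-\infty$. In [3], $f_2(X)=|X|$. We also consider $f_2(X)=-|X|$, which lets the population keep a good solution of every size. A solution *weakly dominates* another if it is at least as good in both objectives. It *dominates* the other if it is also strictly better in one.

**Algorithm 1: GSEMO with size bound $k$**

1. Set $P\gets\{\emptyset\}$.
2. Repeat:
   1. Select $Y\in P$ uniformly at random.
   2. Obtain $Y'$ by flipping every bit of $Y$ independently with probability $1/m$.
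   3. If $|Y'|\le k$ and no member of $P$ dominates $Y'$, delete the members weakly dominated by $Y'$ and insert $Y'$.

Our lower bound applies to a wider class.

**Definition 3 (GSEMO-Type Algorithm).** A GSEMO-type algorithm is Algorithm 1 with steps 2.1 and 2.2 replaced as follows. By any randomized rule, which may depend on the history, it chooses an integer $r$ and a set $Y$ with $\bigcap_{X\in P}X\subseteq Y\subseteq\bigcup_{X\in P}X$. It obtains $Y'$ by flipping a uniformly random set of $r$ bits of $Y$. For some constant integer $c\ge1$ and all large $k$, each pair $(Y,r)\in P\times\{1,2\}$ must be chosen with probability at least $k^{-c}$ in every iteration.

This class contains the GSEMO. It allows heavy-tailed mutation [19], nonuniform parent selection, and any crossover that inherits each bit from a parent, provided that the last condition holds.

## III. Theoretical Analysis of the GSEMO: A Tight Lower Bound

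Theorem 1 shows that the guarantee $3+\epsilon$ of [3] cannot be improved in polynomial time within this class. The instance contains a grid of the kind used in locality-gap examples [4], [6]. We add points that make poor solutions stable at every size, and copies of centers that lead the search to these solutions.

**Theorem 1.** *Fix $\epsilon>0$ and a GSEMO-type algorithm, with either $f_2(X)=|X|$ or $f_2(X)=-|X|$. For infinitely many $k$, there is an instance of size polynomial in $k$ such that, with probability $1-O(1/k)$, every nonempty member of the population during the first $m^{\Omega(k)}$ iterations costs at least $(3-\epsilon)\cdot\mathrm{OPT}$.*

*Proof.* Choose $\eta\le\min\{1/2,\epsilon/6\}$ with $1/\eta$ an integer, and let $q$ be a large multiple of $2/\eta$. Put $k=2q$, $a=3-2\eta$ and $\omega=(1-\eta/2)q$.

**The instance.** Take a graph with *hubs* $h_i$, *leaves* $l_i$, *rare centers* $o_j$ and grid points $g_{ij}$, for $1\le i,j\le q$. The edges $g_{ij}o_j$, $g_{ij}h_i$ and $h_il_i$ have lengths $1$, $a$ and $2$, respectively. Distances are shortest-path distances truncated at $a+2$.

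The data consist of the grid points and $\omega$ points at each leaf. The set $F$ contains each rare center once, and $N=k^{c+9}$ copies of each hub and each leaf. Thus $m=kN+q$ and $n\le2q^2$.

The leaves together with the rare centers cost $q^2$. Any solution without rare centers costs at least $aq^2$. To separate coincident points, add $\eta$ to all distances between distinct points, regarding data points and centers as distinct. Then scale by $1/\eta$ to obtain integers. This preserves all comparisons between solutions, and leaves a ratio of at least
$$\frac{a+2\eta}{1+2\eta}\ge3-\epsilon.$$
It therefore suffices to show that no rare center enters the population. We compute with the unmodified distances.

**Regular solutions.** Call a solution *regular* if it has no rare center, has no two copies of one location, and contains a leaf only if it contains all hubs. Suppose that $X$ contains $n_h$ distinct hubs, $n_l$ distinct leaves, $n_p$ pairs $(h_i,l_i)$ and $t$ rare centers. Its saving $s(X)=n(a+2)-f(X)$ is
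$$s(X)=n_h(2q+\omega a)+n_l\,\omega(a+2)-n_p\,\omega a+t\big(q(a+1)-2n_h\big).$$
A regular solution of size $j$ has saving
$$s_j=\min\{j,q\}(2q+\omega a)+2\omega(j-q)^+,$$
which is strictly increasing in $j$. We claim that, for $|X|=j\le k$ and $t\le\eta q/2$,
$$s(X)\le s_j,\quad\text{with equality only if $X$ is regular.} \tag{2}$$
For $j\le q$, this holds because both $\omega(a+2)$ and $q(a+1)$ are less than $2q+\omega a$. For $j>q$, the inequality $n_h+n_l-n_p\le q$ gives
$$s(X)-s_j\le-(q-n_h)(\eta q-2t)-t\eta q-2\omega(j-n_h-n_l-t).$$
All three terms are nonpositive, and they all vanish only if $X$ is regular. This proves (2).

Suppose that $P$ contains no rare center. It has at most one member of each size, so $|Y|\le k^2$. An offspring of size at most $k$ arises by flipping at most $k$ zeros. Given their number, these zeros are uniformly distributed. Hence, for $t\ge1$,
$$\Pr[\,|Y'|\le k\text{ and $Y'$ has at least $t$ rare centers}\,]\le\Big(\frac{kq}{m-k^2}\Big)^t\le\Big(\frac{k^2}{m}\Big)^t. \tag{3}$$

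For $f_2=-|X|$, call $P$ *settled* if it consists of one regular solution of each size $0,\dots,k$. For $f_2=|X|$, call it settled if it consists of one regular solution of size $k$.

**Phase 1: the population settles.** An iteration is *bad* if its offspring has size at most $k$ and contains a rare center. It *makes progress* if its offspring has size at most $k$, has no rare center, and is not weakly dominated by a member of $P$. Solutions of size at most $k$ without rare centers have at most $(k+1)(q+1)^3\le k^4$ objective vectors. Thus at most $k^4$ iterations make progress.

Consider an unsettled population before the first bad iteration. There are three cases.

- Let $f_2=-|X|$. Take the least $j$ for which $P$ has no regular member of size $j$. Adding a suitable hub or leaf to the regular member of size $j-1$ makes progress, by (2). This has probability at least $k^{-c}N/m\ge k^{-c-1}/2$. By (3), a bad iteration has probability at most $k^2/m$.
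- Let $f_2=|X|$, and let the cheapest member have size less than $k$. Adding any hub or leaf to it makes progress, and the same two bounds hold.
- Let $f_2=|X|$, and let the cheapest member have size $k$. It is then the only member, so it equals $Y$. Replacing a duplicate by a missing hub or leaf makes progress. This has probability at least $k^{-c}N/\binom m2\ge k^{-c-1}/m$. A bad iteration needs $r\le2k$ and must flip both a 1-bit and a rare bit. Its probability is at most $kq(2k/m)^2=2k^4/m^2$.

In each case, the probability of a bad iteration is at most $2k^{c+5}/m$ times that of progress. Summing over iterations, a bad one occurs before settling with probability at most $2k^{c+9}/m\le2/k$.

**Phase 2: the population stays settled.** By (2), a settled population remains settled until an offspring of size at most $k$ has more than $\eta q/2$ rare centers. By (3) and $k^2\le\sqrt m$, this has probability at most $m^{-\eta q/4}$ per iteration. A union bound over $m^{\eta q/8}$ iterations completes the proof. ∎

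## IV. The Sample-and-Fix EDA

Fix $0<\epsilon\le1/27$. We use the parameters
$$\theta=\frac{\epsilon^3}{204},\quad \gamma=\frac{\theta\epsilon^2}{12},\quad \delta=\frac{\theta\gamma}{8},\quad L_0=\frac{10}{\epsilon^2\delta},\quad p=\Big\lceil\frac{12(L_0+1)}{\epsilon}\Big\rceil,\quad b_0=\lceil\epsilon k\rceil .$$
Note that $1/\delta=O(\epsilon^{-8})$ and $p=O(\epsilon^{-11})$.

### A. Learning a Model

Let $B(v,r)=\{u\in F: d(v,u)\le r\}$. For $A\subsetneq F$, define
$$w(A)=\sum_{v\in\mathcal D}\int_0^\infty \mathbb I\big(B(v,r)=A\big)\,dr,$$
where $\mathbb I$ is the indicator function. The balls of each point form a chain, so at most $nm$ weights are nonzero. For nonempty $X$,
$$f(X)=\sum_{A:\,A\cap X=\emptyset}w(A). \tag{4}$$
Lemma 1 adapts the reconstruction procedure of [13] to this form.

**Lemma 1.** *All nonzero weights can be found in polynomial time with $O(nm^2)$ queries.*

*Proof.* Let $F_j$ consist of the first $j$ centers. For $B\subsetneq F_j$, put $w_j(B)=\sum_{A\cap F_j=B}w(A)$. By (4),
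$$f(F_j\setminus B)=\sum_{B'\subseteq B}w_j(B').$$
If $w_j(B)>0$, then either $B=F_{j-1}$, or $B\cap F_{j-1}$ is a proper subset of $F_{j-1}$ with positive $w_{j-1}$-weight. Given $w_{j-1}$, this leaves at most $2nm+1$ candidates. Processing them by increasing size determines each weight with one query. Finally, $w_m=w$. ∎

After this step, (4) supplies every further fitness value. The model does not say which data point a set $A$ came from, or at what radius.

### B. The Frequency Vector

Suppose that the centers in $X$ are fixed and that $b\ge1$ centers remain to be chosen. The frequency vector $y(X,b)$ is an optimal solution, computed by a fixed deterministic method, of
$$\min\ \ell(X,y)=\sum_{A\subsetneq F:\,A\cap X=\emptyset}w(A)\big(1-y(A)\big)^+\quad\text{s.t.}\quad y\ge0,\ \ y(F)=b. \tag{5}$$
This is an LP of polynomial size.

For the analysis, write $\ell(X,y)=\sum_v\ell_v$, where
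$$\ell_v=\int_0^{d(v,X)}\big(1-y(B(v,r))\big)^+dr.$$
Assign one unit of $v$ to the centers closer than $d(v,X)$, nearest first, giving $x_{vu}\le y_u$ to center $u$. Let $z_v=1-\sum_ux_{vu}$ be the remainder. Then
$$\ell_v=\sum_ux_{vu}\,d(v,u)+z_v\,d(v,X). \tag{6}$$

### C. The Algorithm

A set $S\subseteq F$ of size $b\le k$ is *locally optimal for $X$* if every $S'$ of size $b$ with $|S\setminus S'|\le p$ satisfies
$$f(X\cup S')\ge(1-\epsilon/k)f(X\cup S).$$

Let $\Gamma=1+\max_uf(\{u\})$. The procedure $\mathrm{Complete}(X,b)$ runs the GSEMO with size bound $b$ on the objectives $-f(X\cup S)$ and $|S|$, for
$$\big\lceil2e(k+1)m^{2p}\big(k+1+(k/\epsilon)\ln\Gamma\big)\big\rceil$$
iterations. It returns $X\cup S$, where $S$ is the largest member of the population.

With probability at least $1/2$, the result is at least as good as $X\cup S$ for some locally optimal $S$ of size $b$. The argument is that of [3]. A prescribed mutation of between 1 and $2p$ bits of a prescribed member has probability at least $1/(e(k+1)m^{2p})$. At most $k$ additions and $1+(k/\epsilon)\ln\Gamma$ improvements are needed, and Markov's inequality applies.

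**Algorithm 2: SF-EDA**

1. Learn the weights $w$ by Lemma 1.
2. Repeat:
   1. Set $X\gets\emptyset$.
   2. For $b=k,k-1,\dots,b_0+1$:
      - Compute $y=y(X,b)$.
      - With probability $1-1/k$, sample $u$ from the distribution $y/b$. Otherwise *mutate*, that is, sample $u$ uniformly from $F$.
      - Set $X\gets X+u$.
   3. Compute $\mathrm{Complete}(X,b_0)$ and $\mathrm{Complete}(\emptyset,k)$. Extend each arbitrarily to size $k$, and keep the best solution found so far.

Every sample uses one unit of budget, even if it already belongs to $X$. Thus $|X|\le k-b$ whenever the remaining budget is $b$.

## V. Theoretical Analysis of the SF-EDA

We first analyze the completion step, which alone suffices when almost all optimal clusters are well separated. For the other instances, we construct a potential that starts near $2\cdot\mathrm{OPT}$, barely increases in expectation, and finally bounds the cost of the completed solution.

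### A. The Completion Step

A *swap* removes at most $p$ elements of $S$ and adds equally many centers. If the resulting set has fewer than $|S|$ elements, restoring some removed ones cannot increase its cost. Hence no swap lowers the cost of a locally optimal $S$ by more than $(\epsilon/k)f(X\cup S)$.

Lemma 2 uses the swaps of [4], [20]. It shows that the factor 3 is not paid by points that are already well served by $X$.

**Lemma 2.** *Let $S$ have size $b$ and be locally optimal for $X$. For every $O'\subseteq F$ with $|O'|\le b$,*
$$f(X\cup S)\le\frac{1+\epsilon}{1-\epsilon}\sum_{v\in\mathcal D}\min\{3d(v,O'),\,d(v,X)\}.$$

*Proof.* Extend $O'$ to size $b$, and map each $o\in O'$ to a nearest center $\pi(o)\in S$. To each $s\in S$ with $j=|\pi^{-1}(s)|\ge1$, allocate $j-1$ distinct members of $S$ with empty preimage. There are exactly enough of them.

If $j\le p$, swap $s$ and its allocated members for $\pi^{-1}(s)$, with weight 1. If $j>p$, take every single swap of an allocated member for an element of $\pi^{-1}(s)$, each with weight $1/(j-1)$.

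Every $o$ is added with total weight 1, so the total weight is at most $k$. Every member of $S$ is removed with weight at most $1+1/p\le1+\epsilon$. Moreover, any swap that removes $\pi(o)$ adds $o$.

Fix $v$. Let $o$ be its nearest center in $O'$, and let $s$ be its nearest center in $X\cup S$, at distance $g$. Its cost can rise only when $s$ is removed, and it never exceeds $d(v,X)$. Its weighted change is therefore at most $(1+\epsilon)d(v,X)-g$.

We also have a second bound. A swap that adds $o$ changes the cost of $v$ by at most $d(v,o)-g$. A swap that removes $s$ without adding $o$ retains $\pi(o)$, and
$$d(v,\pi(o))\le d(v,o)+d(o,s)\le2d(v,o)+g.$$
Thus the weighted change is also at most $3(1+\epsilon)d(v,o)-g$.

The weighted changes of all points sum to at least $-\epsilon f(X\cup S)$. Using the smaller bound for each point proves the lemma. ∎

Until the proof of Theorem 2, assume that $k\ge2$ and $\mathrm{OPT}>0$. For the analysis, rescale distances so that $\mathrm{OPT}=1$.

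Fix an optimal solution $O^*$, with clusters $\mathcal D_o$ of sizes $n_o$. Let $\rho_o=d(o,O^*\setminus\{o\})$. The *cores*
$$R_o=\{u\in F: d(u,o)<\rho_o/2\}$$
are pairwise disjoint. Let $L$ be the largest $j\ge1$ such that at least $j$ centers satisfy $n_o\rho_o\le1/j$, or $L=0$ if there is no such $j$. Call the $L$ centers with the smallest values of $n_o\rho_o$ *light*, and the others *heavy*. By the maximality of $L$,
$$n_o\rho_o>\frac1{L+1}\qquad\text{for every heavy }o. \tag{7}$$

Lemma 3 treats the case of few light centers. Stronger conclusions are known under related stability assumptions [16], [17], but the factor 2 has a short proof.

**Lemma 3.** *If $L<L_0$ and $S$ has size $k$ and is locally optimal for $\emptyset$, then $f(S)\le2+9\epsilon$.*

*Proof.* Lemma 2 gives $f(S)\le4$. Call $o\in O^*$ *far* if $d(o,S)>\epsilon\rho_o$. The triangle inequality gives $\sum_on_o\,d(o,S)\le1+f(S)\le5$. By (7), the number of far centers is at most
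$$L+5(L+1)/\epsilon\le6(L+1)/\epsilon.$$
Since $|S|=k$, the number of cores containing at least two members of $S$ is at most the number containing none. The latter cores belong to far centers.

Call $o$ *matched* if it is not far and $R_o$ contains exactly one member $s_o$ of $S$. At most $p$ centers are unmatched. Consider the single swaps of $s_o$ for $o$, for all matched $o$, and one further swap of the remaining members of $S$ for the unmatched centers. There are at most $k$ nonempty swaps.

Fix $v\in\mathcal D_o$, let $s$ be its nearest center in $S$, and write $g=d(v,s)$ and $g^*=d(v,o)$. The swap that adds $o$ changes the cost of $v$ by at most $g^*-g$. The only other swap that can raise this cost is the one that removes $s$. If these two swaps differ, one of the following holds.

- We have $s=s_{o'}$ for a matched $o'\ne o$. Then $\rho_{o'}\le g^*+g+\epsilon\rho_{o'}$. Reassigning $v$ to $o'$ raises its cost by at most $\epsilon\rho_{o'}\le2\epsilon(g^*+g)$.
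- The center $s$ is removed by the further swap, and $o$ is matched. Then $s\notin R_o$, so $\rho_o\le2(g^*+g)$. Reassigning $v$ to $s_o$ raises its cost by at most $g^*+2\epsilon(g^*+g)$.

Summing gives $-\epsilon f(S)\le2-f(S)+2\epsilon(1+f(S))$. Hence $f(S)\le(2+2\epsilon)/(1-3\epsilon)\le2+9\epsilon$. ∎

### B. A Potential for Sampling and Fixing

In this subsection and the next, assume that $L\ge L_0$. We first construct a nearly optimal reference solution that leaves some budget unused.

Give each light center a fixed nearest neighbor among the other centers of $O^*$, and mark the light centers independently with probability $1/2$. In expectation, at least $L/4$ of them are marked and have an unmarked neighbor. We can therefore delete $\lceil\epsilon L\rceil$ light centers while retaining their neighbors. Moving their clusters to these neighbors costs at most $\lceil\epsilon L\rceil/L\le2\epsilon$. Afterwards, delete all centers with empty clusters, which are also light.

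Call the remaining set $O$. From now on, $\mathcal D_o$ and $n_o$ refer to its clusters. The values $\rho_o$ and the cores are kept unchanged, so (7) still holds. With $K=k-|O|$ and $c_o=\sum_{v\in\mathcal D_o}d(v,o)$, we have
$$\epsilon L\le K\le L,\qquad K\ge\frac{10}{\epsilon\delta},\qquad\sum_{o\in O}c_o\le1+2\epsilon. \tag{8}$$

The analysis tracks a set $U\subseteq\mathcal D$ of *waiting* points. Each waiting point of $\mathcal D_o$ reserves a $1/n_o$ share of one center. Define
$$\mu_o(U)=\frac{|U\cap\mathcal D_o|}{n_o},\qquad\mu(U)=\sum_{o\in O}\mu_o(U),$$
and
$$H=\sum_{v\notin U}d(v,X),\qquad C=\sum_{o\in O}\mu_o(U)\,c_o,\qquad Q=\sum_{o\in O}\frac1{n_o}\sum_{\substack{\{v,v'\}\subseteq\mathcal D_o\\ \{v,v'\}\cap U\ne\emptyset}}d(v,v').$$
Pairs are unordered. Let $Q_1\le Q$ be the contribution of the pairs with exactly one waiting point. For remaining budget $b\ge b_0$, the potential is
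$$\Phi_b(X,U)=H+\Big(1+\frac{2b_0}{b}\Big)C+Q.$$
The coefficient of $C$ starts near 1 and reaches the factor 3 of Lemma 2 when sampling ends.

The triangle inequality through $o$ gives $Q\le\sum_oc_o$. Since $b_0\le2\epsilon k$,
$$\Phi_k(\emptyset,\mathcal D)\le(2+4\epsilon)(1+2\epsilon)\le2+9\epsilon. \tag{9}$$
Furthermore, (1) implies
$$
\sum_{o\in O}\big(1-\mu_o(U)\big)\sum_{v\in\mathcal D_o}d(v,X)
=H+\sum_{o\in O}\frac1{n_o}\sum_{\substack{v\in\mathcal D_o\cap U\\ v'\in\mathcal D_o\setminus U}}\big(d(v,X)-d(v',X)\big)
\le H+Q_1. \tag{10}
$$

Let $b>b_0$, and sample $u$ from $y/b$, where $y=y(X,b)$. We couple this sample with a set $Z\subseteq U$ of *released* points. Given $u$, each $v\in U$ is *served by $u$* with probability $x_{vu}/y_u$, and is then released. A point that is not served is released with probability $z_v/(b-1+z_v)$. These two kinds of release have total probabilities $(1-z_v)/b$ and $z_v/b$. Hence
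$$\Pr[v\in Z]=1/b\qquad\text{for every }v\in U. \tag{11}$$

Lemma 4 is the source of the ratio 2. It needs no independence between the releases of different points.

**Lemma 4.** *If $b>b_0$ and $\mu(U)\le b$, then $\ell(X,y)\le H+C+Q_1$ and*
$$\mathbb E\big[\Phi_{b-1}(X+u,U\setminus Z)\big]\le\Phi_b(X,U).$$

*Proof.* Place frequency $\mu_o(U)$ on every $o\in O$, and distribute the rest of the budget arbitrarily. This vector is feasible for (5). Under it, a point $v\in\mathcal D_o$ costs at most
$$\mu_o(U)\,d(v,o)+\big(1-\mu_o(U)\big)d(v,X).$$
The optimality of $y$ and (10) give the first claim.

By (6), a waiting point contributes at most $\ell_v/b$ in expectation to the new value of $H$. For $v\notin U$, the inequalities $x_{vu'}\le y_{u'}$ give
$$\mathbb E[d(v,X+u)]\le d(v,X)-\frac1b\sum_{u'}x_{vu'}\big(d(v,X)-d(v,u')\big)=d(v,X)+\frac{\ell_v-d(v,X)}b.$$
Thus the expected increase of $H$ is at most
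$$\frac{\ell(X,y)-H}b\le\frac{C+Q_1}b.$$

By (11), the second term of the potential has new expectation
$$\Big(1+\frac{2b_0}{b-1}\Big)\Big(1-\frac1b\Big)C=\Big(1+\frac{2b_0}b\Big)C-\frac Cb.$$
Finally, each pair counted by $Q_1$ leaves $Q$ with probability $1/b$, and no pair enters. So $Q$ decreases by at least $Q_1/b$ in expectation. The three changes sum to at most zero. ∎

### C. Respecting the Budget

Lemma 4 requires $\mu(U)\le b$, but (11) preserves this condition only in expectation. Lemma 5 bounds the fluctuations. The reason is that a sample in the core of a heavy center typically releases almost the whole cluster.

**Lemma 5.** *Suppose that $b>b_0$, $|X|\le k-b$, $\mu(U)\le b$ and $\Phi_b(X,U)\le3$. With $\bar\mu=\mu(U)/b$,*
$$\mathbb E\,|\mu(Z)-\bar\mu|\le\frac{68K}{\epsilon^2k}.$$

*Proof.* Let $O^\circ=\{o\in O: R_o\cap X=\emptyset\}$. The cores are disjoint, so $|O^\circ|\ge b-K$. For $o\in O^\circ$ and $v\in\mathcal D_o$, define
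$$(e_v,t_v)=\begin{cases}\big(1-\sum_{u'\in R_o}x_{vu'},\ \ell_v\big)&\text{if }v\in U,\\ \big(1,\ d(v,X)\big)&\text{if }v\notin U.\end{cases}$$
Every center outside $R_o$ is at distance at least $\rho_o/2-d(v,o)$ from $v$. The same lower bound holds for $d(v,X)$. By (6),
$$e_v\,\rho_o/2\le t_v+d(v,o).$$
By Lemma 4 and (8), the right-hand sides sum to at most $\ell(X,y)+H+2\le8$. For heavy centers, (7) gives $2/(n_o\rho_o)\le4L$. Each light center contributes at most 1 to the following sum, so
$$\sum_{o\in O^\circ}\frac1{n_o}\sum_{v\in\mathcal D_o}e_v\le32L+L.$$

Let $W=\mu_o(Z)$ if the sample $u$ lies in $R_o$ for some $o\in O^\circ$, and let $W=0$ otherwise. Then $W\le\min\{1,\mu(Z)\}$, and
$$b\,\mathbb E[W]\ge\sum_{o\in O^\circ}\frac1{n_o}\sum_{v\in\mathcal D_o}(1-e_v)\ge b-K-33L\ge b-34L.$$
Since $\mathbb E[\mu(Z)]=\bar\mu\le1$,
$$\mathbb E\,|\mu(Z)-\bar\mu|=2\,\mathbb E\big[(\bar\mu-\mu(Z))^+\big]\le2\,\mathbb E[1-W]\le68L/b.$$
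The lemma follows from $L\le K/\epsilon$ and $b\ge\epsilon k$. ∎

We now add a penalty for using up the spare budget, and let the analysis choose the best waiting set. Define
$$\sigma_b(U)=k\Big(1-\frac{\mu(U)}b\Big),\qquad\varphi(\sigma)=3\big((1-\sigma/K)^+\big)^2,$$
$$\Psi_b(X)=\min_{U\subseteq\mathcal D}\big\{\Phi_b(X,U)+\varphi(\sigma_b(U))\big\}.$$
Since $\sigma_k(\mathcal D)=K$, (9) gives $\Psi_k(\emptyset)\le2+9\epsilon$. If $\Psi_b(X)\le3$, a minimizing set $U$ has $\sigma_b(U)\ge0$, that is, $\mu(U)\le b$.

A single sample may release points of very many clusters. Lemma 6 shows that either such releases can be ignored cheaply, or some center lowers the potential by a constant.

**Lemma 6.** *Suppose that $b>b_0$, $|X|\le k-b$ and $\Psi_b(X)\le3$. At least one of the following holds.*

*(a) Some $u\in F$ satisfies $\Psi_{b-1}(X+u)\le\Psi_b(X)-\delta$.*

*(b) For $u$ sampled from $y(X,b)/b$, we have $\mathbb E[\Psi_{b-1}(X+u)]\le\Psi_b(X)+\epsilon/k$.*

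*Proof.* Let $U$ attain $\Psi_b(X)$. Put $\sigma=\sigma_b(U)\ge0$, $\bar\mu=\mu(U)/b\le1$ and $\kappa=k/(b-1)\le1/\epsilon$. For every $Z\subseteq U$,
$$\sigma_{b-1}(U\setminus Z)-\sigma=\kappa\big(\mu(Z)-\bar\mu\big).$$
Linearize the penalty by setting
$$\Lambda(u,Z)=\Phi_{b-1}(X+u,U\setminus Z)+\varphi(\sigma)+\varphi'(\sigma)\,\kappa\big(\mu(Z)-\bar\mu\big).$$
The derivative $\varphi'$ is $(6/K^2)$-Lipschitz. Hence, for all $u$ and $Z$,
$$\Psi_{b-1}(X+u)\le\Lambda(u,Z)+\frac{3(\mu(Z)-\bar\mu)^2}{(\epsilon K)^2}. \tag{12}$$

If no point is released, only the coefficient of $C$ can raise $\Phi$, and it does so by at most $2C/b\le4/(\epsilon K)$. Also, $|\varphi'(\sigma)|\le6/K$. Using (8), we obtain
$$\Lambda(u,\emptyset)\le\Psi_b(X)+\frac{10}{\epsilon K}\le\Psi_b(X)+\delta. \tag{13}$$

Define the gain $G(u,Z)=\Lambda(u,\emptyset)-\Lambda(u,Z)$. Both $\Phi$ and $\mu$ are sums over clusters, so
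$$G(u,Z)=\sum_{o\in O}G(u,Z\cap\mathcal D_o).$$
Note that $\gamma K\ge2$ by (8), and that $3\gamma/\epsilon^2=\theta/4$.

**Case 1: some pair $(u,Z)$ has $\mu(Z)>\gamma K$ and $G(u,Z)>\theta\mu(Z)/K$.** Sort the nonempty sets $Z\cap\mathcal D_o$ by decreasing ratio of gain to $\mu$-value. Let $Z'$ be the union of the longest prefix with total $\mu$-value at most $\gamma K$. Each set has $\mu$-value at most 1, so $\mu(Z')\ge\gamma K/2$. The ordering gives
$$G(u,Z')\ge\theta\mu(Z')/K\ge\theta\gamma/2=4\delta.$$
For $Z'$, the last term of (12) is at most $3\gamma^2/\epsilon^2=2\delta$. Together with (13), this yields (a).

**Case 2: there is no such pair.** Let $(u,Z)$ be any outcome of the coupling, and put $\nu=|\mu(Z)-\bar\mu|$. We claim that
$$\Psi_{b-1}(X+u)\le\Lambda(u,Z)+3\theta\nu/K. \tag{14}$$
If $\mu(Z)\le\gamma K$, then $\nu\le\gamma K$, and the last term of (12) is at most $\theta\nu/(4K)$. If $\mu(Z)>\gamma K$, then $\nu\ge\mu(Z)/2\ge1$. Applying (12) to the empty set gives
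$$\Psi_{b-1}(X+u)\le\Lambda(u,Z)+G(u,Z)+\frac3{(\epsilon K)^2}\le\Lambda(u,Z)+\frac{2\theta\nu}K+\frac{\theta\nu}{4K}.$$
This proves (14).

By Lemma 4 and (11), $\mathbb E[\Lambda(u,Z)]\le\Psi_b(X)$. By Lemma 5, $\mathbb E[3\theta\nu/K]\le204\,\theta/(\epsilon^2k)=\epsilon/k$. Taking expectations in (14) yields (b). ∎

### D. The Approximation Guarantee

The algorithm cannot recognize the centers in Lemma 6(a). However, only a constant number of them are needed, so mutation supplies them with inverse polynomial probability. This leads to our main result.

**Theorem 2.** *For discrete $k$-median clustering and any $0<\epsilon\le1/27$, the SF-EDA is a black-box algorithm that makes $O(nm^2)$ queries. The expected time until it finds $k$ centers of cost at most $(2+16\epsilon)\cdot\mathrm{OPT}$ is at most $m^{O(\epsilon^{-11})}\,\mathrm{poly}(n,\log\Delta)$.*

*Proof.* Lemma 1 gives the query bound. One repetition of step 2 takes time $m^{O(p)}\mathrm{poly}(n,\log\Delta)$. It therefore suffices to show that each repetition succeeds with probability at least
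$$\frac{\epsilon}{6e}\,(km)^{-3/\delta}. \tag{15}$$

If $\mathrm{OPT}=0$, Lemma 2 shows that every set of size $k$ that is locally optimal for $\emptyset$ has cost zero. If $k=1$, such a set costs at most $\mathrm{OPT}/(1-\epsilon)$. Otherwise, if $L<L_0$, Lemma 3 applies. In these cases, $\mathrm{Complete}(\emptyset,k)$ succeeds with probability at least $1/2$. We may thus assume that $L\ge L_0$ and, after rescaling, that $\mathrm{OPT}=1$.

**Phase 1: sampling and fixing.** Consider an auxiliary process that starts from $X=\emptyset$ and $b=k$. Whenever Lemma 6(a) holds, it adds the first center with that property. We call this a *guided* step. In all other steps, it samples from $y(X,b)/b$. Let $J$ count the guided steps so far, and put
$$M=\Psi_b(X)+\delta J+\epsilon b/k.$$
Stop when $b=b_0$ or $M>2+11\epsilon$.

Before stopping, $\Psi_b(X)\le3$, so Lemma 6 shows that $M$ is a nonnegative supermartingale. Its initial value is at most $2+10\epsilon$. By Markov's inequality, the stopped value is at most $2+11\epsilon$ with probability at least
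$$1-\frac{2+10\epsilon}{2+11\epsilon}\ge\frac\epsilon3.$$
In that event, the process reaches $b_0$ with
$$\Psi_{b_0}(X)\le2+11\epsilon\qquad\text{and}\qquad J\le3/\delta. \tag{16}$$

Fix a sequence of centers along which the auxiliary process satisfies (16). The SF-EDA reproduces each guided step by mutation with probability at least $1/(km)$. It reproduces each other step with at least $1-1/k$ times its auxiliary probability. There are at most $k-1$ steps, and $(1-1/k)^{k-1}\ge1/e$. Summing over these sequences, step 2.2 ends with $\Psi_{b_0}(X)\le2+11\epsilon$ with probability at least
$$\frac{\epsilon}{3e}\,(km)^{-3/\delta}.$$

**Phase 2: completion.** Suppose that this happens, and let $U$ attain $\Psi_{b_0}(X)$. The numbers $\mu_o(U)$ lie in $[0,1]$ and sum to at most the integer $b_0$. The polytope defined by these constraints is integral. Hence there is a random set $O'\subseteq O$ with $|O'|\le b_0$ and $\Pr[o\in O']=\mu_o(U)$ for every $o$. By (10),
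$$
\begin{aligned}
\mathbb E\sum_v\min\{3d(v,O'),d(v,X)\}
&\le\sum_{o\in O}\Big(3\mu_o(U)c_o+\big(1-\mu_o(U)\big)\sum_{v\in\mathcal D_o}d(v,X)\Big)\\
&\le3C+H+Q_1\le\Phi_{b_0}(X,U)\le2+11\epsilon.
\end{aligned}
$$
By Lemma 2, every set $S$ of size $b_0$ that is locally optimal for $X$ therefore satisfies
$$f(X\cup S)\le\frac{1+\epsilon}{1-\epsilon}(2+11\epsilon)\le2+16\epsilon.$$
With probability at least $1/2$, $\mathrm{Complete}(X,b_0)$ returns a solution at least this good. It has at most $k$ centers, and extending it to size $k$ cannot raise its cost. This proves (15) and the theorem. ∎

Replacing $\epsilon$ by $\epsilon/16$ gives the ratio $2+\epsilon$. The bound (15) depends only on quantities known to the algorithm, so it can also stop after polynomially many repetitions and succeed with high probability.

## VI. Conclusion

For discrete $k$-median clustering, the best polynomial-time ratio of the GSEMO is 3, up to an arbitrarily small constant. Heavy-tailed mutation, crossover and nonuniform parent selection, within Definition 3, do not improve it. Fitness values nevertheless carry enough information for the ratio $2+\epsilon$ in polynomial time.

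An oracle for $f$ is easy to simulate, so the hardness bound $1+2/e$ [12] also applies to black-box algorithms. Whether they can attain this bound remains open. It is also open whether a ratio below 3 is possible with a number of queries that depends only logarithmically on $n$, or with a standard frequency update in place of the LP. Finally, our potential relies on (1), which fails for squared distances, so the corresponding question for $k$-means needs a further idea.
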